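\documentclass[11pt]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newcommand{\I}{\mathrm{i}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bDF}{\mathbf{DF}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\title{A short proof of the local convergence of the complex-step Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}

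\begin{document}

\begin{abstract}
We revisit the theorem of Mitsotakis that the complex-step Jacobian-free Newton method converges quadratically near a nonsingular root of a real analytic system, with the complex step held fixed. We prove it with one Lipschitz inequality and the contraction principle. The argument gives an explicit ball of convergence and an explicit error bound, both uniform for complex steps in any prescribed interval $(0,h_0]$. The original statement expresses the rate as a limit of error quotients. We show by examples that for systems this limit need not exist, so that the rate has to be stated as a bound, and we determine the sharp asymptotic constant, which does not depend on the step. The local convergence of the scalar and Jacobian variants for small steps follows from the same expansion that gives this constant.
\end{abstract}

\maketitle

\section{Introduction}

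This note is concerned with the complex-step Newton method for a system $\bF(\bx)=\bo$ of $n\geq 1$ real equations in $n$ unknowns. We assume throughout that
\begin{equation}\label{eq:H}
\text{$\bF$ is real analytic near $\bx^\ast\in\mathbb{R}^n$,\qquad $\bF(\bx^\ast)=\bo$,\qquad $\bDF(\bx^\ast)$ is invertible.}\tag{H}
\end{equation}
The method rests on the approximation $f'(x)\approx \Im f(x+\I h)/h$, where $h>0$ is the complex step \cite{LM1967,ST1998}. Using it for each column of the Jacobian matrix $\bDF$ gives the \emph{Jacobian} variant
\begin{equation}\label{eq:jac}
\bx^{(k+1)}=\bx^{(k)}-\bJ_h^{-1}(\bx^{(k)})\bF(\bx^{(k)})\ ,\qquad \bJ_h(\bx)\be_j=\frac1h\Im\bF(\bx+\I h\be_j)\ ,
\end{equation}
where $\be_1,\dots,\be_n$ are the coordinate vectors. Using it in the direction of the unknown correction gives the \emph{Jacobian-free} variant
\begin{equation}\label{eq:free}
\bx^{(k+1)}=\bx^{(k)}-\bu^{(k)}\ ,\qquad \frac1h\Im\bF(\bx^{(k)}+\I h\bu^{(k)})=\bF(\bx^{(k)})\ ,
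\end{equation}
which underlies the Newton--Krylov implementations of \cite{KSPC22,M}. The equation for $\bu^{(k)}\in\mathbb{R}^n$ is nonlinear, so its solvability is part of the convergence problem.

The main result of Mitsotakis \cite[Theorem 2.3]{M} states that for all initial guesses in a neighborhood of $\bx^\ast$, and for all sufficiently small $h$, the iteration (\ref{eq:free}) is well-defined and converges quadratically, with a constant independent of $h$. His proof, which is the only one we know, starts from a third-order Taylor expansion in $h$ and a lemma with two estimates for the complex-step operator. It then uses the implicit function theorem to define the iteration, Ostrowski's theorem to obtain convergence, and the inverse function theorem to obtain the rate.

Here all three conclusions come from a single estimate: the inequality showing that a certain contraction maps a ball into itself is already the quadratic error bound. We do not use the $O(h^2)$ accuracy of the complex-step formula, and $h$ need not be small. The ingredients are classical. The contraction is modeled on the textbook proof of the inverse function theorem \cite[Theorem 9.24]{Rudin}, and our normalization is the affine invariance emphasized in \cite{DH1979}. The principle that a second-order perturbation of the Newton equation preserves quadratic convergence is familiar from inexact Newton methods \cite{DES1982}; see \cite{Brown1987} for finite differences. Of these results, our proof invokes only the contraction principle.

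One point in the statement of \cite[Theorem 2.3]{M} has to be corrected. The rate is written there as $\lim_{k\to\infty}q_k=C$, where
\begin{equation}\label{eq:qk}
q_k=\frac{\|\bx^{(k+1)}-\bx^\ast\|}{\|\bx^{(k)}-\bx^\ast\|^2}\ .
\end{equation}
The proof in \cite{M} gives an upper bound for $q_k$, which is the usual meaning of quadratic convergence \cite[Chapter 9]{OR}. The existence of the limit is false in general for $n\geq2$. We therefore prove the bound, for every $k$, and then characterize when the limit exists.

Section \ref{sec:convergence} contains the proof of the main theorem, which is complete by the end of Section \ref{sec:main}. The rest of that section finds the asymptotic constant and treats the iteration (\ref{eq:jac}), the subject of \cite[Theorems 2.1 and 2.2]{M}. In Section \ref{sec:examples} we compute the iteration explicitly in three examples, two of which have divergent quotients $q_k$.

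\section{Convergence}\label{sec:convergence}

\subsection{Systems of equations}\label{sec:setup}

We begin by writing one step of (\ref{eq:free}) as a fixed point problem. We use the Euclidean norm on $\mathbb{C}^n$ and the induced matrix norm, and we extend $\bF$ to complex arguments by its power series at $\bx^\ast$.

Multiplication by a real matrix commutes with $\Im$, so neither iteration changes when $\bF$ is replaced by $\bDF(\bx^\ast)^{-1}\bF$. After a translation we may thus assume in all proofs that
$$\bx^\ast=\bo\ ,\qquad \bF(\bz)=\bz+\bN(\bz)\ ,$$
where $\bN$ is holomorphic near $\bo$, is real at real points, and vanishes at $\bo$ together with its derivative. Fix $L>0$ so large that the complex ball $\|\bz\|\leq 1/L$ lies in the domain of $\bN$ and $\|\bD\bN(\bz)\|\leq L\|\bz\|$ on this ball. Integration along a segment gives
\begin{equation}\label{eq:lip}
\|\bN(\bz)-\bN(\bz')\|\leq Lr\|\bz-\bz'\|\qquad\text{for $\|\bz\|,\|\bz'\|\leq r\leq 1/L$}\ .
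\end{equation}
Since $\frac1h\Im(\bx+\I h\bu)=\bu$, the equation in (\ref{eq:free}) for the correction $\bu$ at a real point $\bx$ reads
\begin{equation}\label{eq:T}
\bu=\bT(\bu)\doteq\bx+\bN(\bx)-\frac1h\Im\bN(\bx+\I h\bu)\ .
\end{equation}

\subsection{Convergence for systems of equations}\label{sec:main}

Recall the contraction principle: a map of a nonempty closed subset of $\mathbb{R}^n$ into itself with Lipschitz constant less than $1$ has exactly one fixed point \cite[Theorem 9.23]{Rudin}. Applying it to (\ref{eq:T}) gives the main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H}. Let $h_0>0$ be arbitrary, and set
$$K=3L(1+2h_0)\ ,\qquad \delta=\frac{1}{2K}\ ,\qquad D=\{\bx\in\mathbb{R}^n:\|\bx-\bx^\ast\|\leq\delta\}\ .$$
For every $\bx^{(0)}\in D$ and every $0<h\leq h_0$ the Jacobian-free iteration \eqref{eq:free} is well-defined, in the sense that each step has exactly one solution $\bu^{(k)}$ with $\|\bu^{(k)}\|\leq2\delta$. The resulting iterates remain in $D$, converge to $\bx^\ast$, and satisfy
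\begin{equation}\label{eq:rate}
\|\bx^{(k+1)}-\bx^\ast\|\leq K\|\bx^{(k)}-\bx^\ast\|^2\qquad\text{for $k=0,1,\dots$}\ .
\end{equation}
\end{theorem}

\begin{proof}
Let $\bx\in D$ and $\|\bx\|\leq s\leq\delta$, and put $B_s=\{\bu\in\mathbb{R}^n:\|\bu\|\leq 2s\}$. For $\bu\in B_s$ the point $\bx+\I h\bu$ has norm at most $r=(1+2h_0)s\leq 1/L$. Hence (\ref{eq:lip}) gives, for $\bu,\bv\in B_s$,
$$\|\bT(\bu)-\bT(\bv)\|\leq\frac1h\,Lr\,\|\I h(\bu-\bv)\|=\frac{Ks}{3}\|\bu-\bv\|\leq\frac16\|\bu-\bv\|\ .$$
As $\bN(\bx)$ is real, we have $\bT(\bo)-\bx=\bN(\bx)$, and $\|\bN(\bx)\|\leq Ls^2$ by (\ref{eq:lip}). Therefore
\begin{equation}\label{eq:key}
\|\bT(\bu)-\bx\|\leq\|\bT(\bu)-\bT(\bo)\|+\|\bN(\bx)\|\leq\frac23Ks^2+Ls^2\leq Ks^2\leq\frac s2\ .
\end{equation}
Thus $\bT$ is a contraction of $B_s$ into itself and has exactly one fixed point there.

The choice $s=\delta$ gives the existence and uniqueness of the correction $\bu$. The choice $s=\|\bx\|$ shows that this $\bu$ lies in $B_{\|\bx\|}$, and then (\ref{eq:key}) says that the next iterate $\bx-\bu$ satisfies
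$$\|\bx-\bu\|\leq K\|\bx\|^2\leq\tfrac12\|\bx\|\ .$$
All the assertions follow by induction on $k$.
\end{proof}

\subsection{Asymptotic convergence rates}\label{sec:asymptotic}

Theorem \ref{thm:main} bounds the quotients $q_k$ independently of $h\in(0,h_0]$. To describe their limiting behavior we introduce
$$\bQ(\bv)=\tfrac12\,\bDF(\bx^\ast)^{-1}\bD^2\bF(\bx^\ast)(\bv,\bv)\ ,\qquad C_\ast=\max\{\|\bQ(\bw)\|:\bw\in\mathbb{R}^n,\ \|\bw\|=1\}\ .$$
Thus $\bQ$ is the quadratic part of $\bN$. Below, the constants implied by $O(\cdot)$ depend at most on $\bF$ and $h_0$.

\begin{lemma}\label{lem:exp}
In the normalization of Section \ref{sec:setup}, if $\bx,\bv\in\mathbb{R}^n$, $h>0$ and $r=\|\bx\|+h\|\bv\|\leq1/L$, then
$$\frac1h\Im\bF(\bx+\I h\bv)=\bv+\bD\bQ(\bx)\bv+O(r^2\|\bv\|)\ .$$
\end{lemma}

\begin{proof}
Write $\bF(\bz)=\bz+\bQ(\bz)+\bR(\bz)$, where $\bD\bR(\bz)=O(\|\bz\|^2)$. The first two terms contribute exactly $\bv+\bD\bQ(\bx)\bv$, because $\bQ(\bx+\I h\bv)=\bQ(\bx)+\I h\,\bD\bQ(\bx)\bv-h^2\bQ(\bv)$. As $\bR(\bx)$ is real, we also have $\|\Im\bR(\bx+\I h\bv)\|\leq\|\bR(\bx+\I h\bv)-\bR(\bx)\|=O(r^2h\|\bv\|)$.
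\end{proof}

It follows that (\ref{eq:free}) has the same leading error term as the classical Newton method. For the corresponding expression of the error quotients of a smooth fixed point iteration, see \cite[Proposition 4.1]{BCK}.

\begin{theorem}\label{thm:asym}
In the setting of Theorem \ref{thm:main}, let $\bG_h(\bx)$ be the iterate that follows $\bx\in D$. Then, uniformly for $0<h\leq h_0$,
\begin{equation}\label{eq:asym}
\bG_h(\bx)-\bx^\ast=\bQ(\bx-\bx^\ast)+O(\|\bx-\bx^\ast\|^3)\ ,
\end{equation}
and consequently
\begin{equation}\label{eq:sharp}
\lim_{r\to0}\ \sup_{\|\bx-\bx^\ast\|=r}\frac{\|\bG_h(\bx)-\bx^\ast\|}{\|\bx-\bx^\ast\|^2}=C_\ast\ .
\end{equation}
If no iterate equals $\bx^\ast$, and $\bw^{(k)}$ is the unit vector in the direction of $\bx^{(k)}-\bx^\ast$, then
\begin{equation}\label{eq:qasym}
\lim_{k\to\infty}\left(q_k-\|\bQ(\bw^{(k)})\|\right)=0\ .
\end{equation}
In that case $\limsup_k q_k\leq C_\ast$, and $q_k$ converges if and only if $\|\bQ(\bw^{(k)})\|$ does. In particular, for a scalar equation $f(x)=0$ the limit exists and equals $|f''(x^\ast)/(2f'(x^\ast))|$.
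\end{theorem}

\begin{proof}
By the proof of Theorem \ref{thm:main}, the correction satisfies $\|\bu\|\leq2\|\bx\|$ and $\bu=\bx+O(\|\bx\|^2)$. We apply Lemma \ref{lem:exp} with $\bv=\bu$ and use $\bD\bQ(\bx)\bx=2\bQ(\bx)$. The equation for $\bu$ becomes
$$\bu+2\bQ(\bx)=\bx+\bQ(\bx)+O(\|\bx\|^3)\ ,$$
which is (\ref{eq:asym}). Taking norms and dividing by $\|\bx\|^2$ gives (\ref{eq:sharp}) and (\ref{eq:qasym}), since $\bQ$ is homogeneous of degree two. For $n=1$ we have $\bw^{(k)}=\pm1$ and $\bQ(\pm1)=f''(x^\ast)/(2f'(x^\ast))$.
\end{proof}

\subsection{Convergence for the scalar and Jacobian variants}

In (\ref{eq:free}) the imaginary increment $h\bu^{(k)}$ shrinks with the error, whereas in (\ref{eq:jac}) it has the fixed length $h$. This produces an additional linear term in the error, which can be read off from Lemma \ref{lem:exp}.

\begin{theorem}\label{thm:jac}
Assume \eqref{eq:H}. There are $\varepsilon,C>0$ such that for $\|\bx^{(0)}-\bx^\ast\|\leq\varepsilon$ and $0<h\leq\varepsilon$ the iteration \eqref{eq:jac} is well-defined and converges to $\bx^\ast$, with
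\begin{equation}\label{eq:jacrate}
\|\bx^{(k+1)}-\bx^\ast\|\leq C\left(\|\bx^{(k)}-\bx^\ast\|+h^2\right)\|\bx^{(k)}-\bx^\ast\|\leq\tfrac12\|\bx^{(k)}-\bx^\ast\|\ .
\end{equation}
If no classical Newton iterate starting from $\bx^{(0)}$ equals $\bx^\ast$, then $\limsup_{k\to\infty}\left[\lim_{h\to0}q_k\right]\leq C_\ast$, and for a scalar equation $f(x)=0$
$$\lim_{k\to\infty}\left[\lim_{h\to0}\frac{x^{(k+1)}-x^\ast}{(x^{(k)}-x^\ast)^2}\right]=\frac{f''(x^\ast)}{2f'(x^\ast)}\ .$$
\end{theorem}

\begin{proof}
The formula $\bJ_h(\bx)\be_j=\int_0^1\Re\bDF(\bx+\I th\be_j)\be_j\,dt$ shows that $\bJ_h(\bx)$ is jointly continuous in $(\bx,h)$ up to $h=0$, where $\bJ_0=\bDF$. For small $\|\bx\|$ and small $h\geq0$, Lemma \ref{lem:exp} with $\bv=\be_j$ gives
$$\bJ_h(\bx)=\bI+\bD\bQ(\bx)+O(\|\bx\|^2+h^2)\ .$$
Hence $\bJ_h^{-1}(\bx)$ exists and equals $\bI+O(\|\bx\|+h^2)$, and
\begin{equation}\label{eq:jacasym}
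\bx-\bJ_h^{-1}(\bx)\bF(\bx)=\bJ_h^{-1}(\bx)\left[\bJ_h(\bx)\bx-\bF(\bx)\right]=\bQ(\bx)+O(\|\bx\|^3+h^2\|\bx\|)\ .
\end{equation}
For $\varepsilon$ small enough, this yields (\ref{eq:jacrate}) for all $0\leq h\leq\varepsilon$ by induction on $k$. By continuity, each $\bx^{(k)}$ tends as $h\to0$ to the $k$-th classical Newton iterate. The inner limits are therefore the error quotients of the iteration with $h=0$, and the remaining assertions follow from (\ref{eq:jacasym}) with $h=0$.
\end{proof}

\section{Performance in examples}\label{sec:examples}

The following explicit computations account for the form in which we stated Theorem \ref{thm:main}.

\subsection*{Solution of quadratic systems}

If $\bF(\bx)=\bx+\bQ(\bx)$ with $\bQ$ homogeneous quadratic, then $\frac1h\Im\bF(\bx+\I h\bv)=\bDF(\bx)\bv$ exactly. For every $h$, both (\ref{eq:jac}) and (\ref{eq:free}) then coincide with the classical Newton iteration, which takes the form $\bDF(\bx^{(k)})\bx^{(k+1)}=\bQ(\bx^{(k)})$. Consider
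$$\bF(x_1,x_2)=\begin{pmatrix}x_1+x_2^2\\ x_2+2x_1^2\end{pmatrix}\ ,\qquad \bDF(x_1,x_2)=\begin{pmatrix}1&2x_2\\4x_1&1\end{pmatrix}\ .$$
The origin is the only root in $[-\frac12,\frac12]^2$, and it is nonsingular. One step of the iteration acts on the coordinate axes by
$$(t,0)\mapsto(0,2t^2)\ ,\qquad (0,t)\mapsto(t^2,0)\ .$$
For $\bx^{(0)}=(t,0)$ with $0<t<\frac12$ the iterates converge to $\bo$, while the quotients $q_k$ are $2,1,2,1,\dots$ for every $h$. Such initial guesses lie in every neighborhood of the root. Hence the limits in $k$ displayed in \cite[Theorems 2.2 and 2.3]{M} need not exist. Appending the equations $x_3=\dots=x_n=0$ gives the same conclusion for every $n\geq2$.

Excluding a null set of initial guesses does not restore the limit. To see this, take
$$\bF(x_1,x_2)=\begin{pmatrix}x_1+x_1^2-4x_2^2\\ x_2+2x_1x_2\end{pmatrix}\ .$$
With $\zeta=x_1+2\I x_2$ we have $F_1+2\I F_2=\zeta+\zeta^2$, so the iteration is $\zeta_{k+1}=\zeta_k^2/(1+2\zeta_k)$. The classical substitution $\eta=\zeta/(1+\zeta)$, which goes back to Schr\"oder and Cayley, turns it into $\eta_{k+1}=\eta_k^2$. For almost every small $\eta_0$, the binary expansion of $\arg\eta_0/(2\pi)$ contains every finite word, so the arguments $2^k\arg\eta_0$ are dense modulo $2\pi$. Since $\zeta_k/\eta_k\to1$, the directions $\bw^{(k)}$ then accumulate at every unit vector.

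For a unit vector $\bw$ one computes $\|\bQ(\bw)\|^2=1-6w_2^2+21w_2^4$. This equals $1$ at $(1,0)$ and attains its maximum $16$ at $(0,1)$. By (\ref{eq:qasym}), for almost every initial guess near the root the quotients $q_k$ accumulate both at $1$ and at $C_\ast=4$. In particular, equality can hold in the bound $\limsup_k q_k\leq C_\ast$.

\subsection*{Solution of an exponential equation}

For $f(x)=e^x-1$ and $x^\ast=0$, the equation for the correction in (\ref{eq:free}) is
$$\sin(hu)=h(1-e^{-x})\ .$$
If it has one solution, it has infinitely many. A rule selecting the small correction, such as $\|\bu^{(k)}\|\leq2\delta$, is therefore needed; in \cite{M} the implicit function theorem makes the same selection. For $x\leq-1/h$ the right-hand side is less than $-1$, and there is no real solution. Thus the radius $\delta$ in Theorem \ref{thm:main} has the best possible order, $1/h_0$, as $h_0\to\infty$.

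\section{Conclusions}

Near a nonsingular root of a real analytic system, the correction of the complex-step Jacobian-free Newton method is the fixed point of a contraction, and the factor $1/h$ cancels in the Lipschitz estimate. The single inequality (\ref{eq:key}) then gives the solvability of each step, the convergence of the iterates and the quadratic rate, uniformly for $h$ in any bounded interval $(0,h_0]$. The leading error term is that of the classical Newton method. Unless the root is reached in finitely many steps, the error quotients converge for a scalar equation, while for systems they are bounded but may oscillate.

\end{document}
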